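# Evolutionary Stability and Gradient Dynamics via One Linear Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Flåm's theorem that evolutionary stable points attract projected gradient flows on closed convex subsets of Euclidean space. Up to an arbitrarily small additive tolerance, stability forces the squared distance to obey a linear differential inequality. Integrating it shows that every solution converges if it starts in an open ball, centered at the point, on which the defining inequalities hold. The same estimate handles discrete time, given vanishing non-summable steps and infinitely many visits to a closed ball of this kind on which gradients are bounded. Examples show that the balls cannot be replaced by arbitrary neighborhoods.

*Key words:* evolutionary stability, asymptotic stability, projected gradient dynamics, differential inequalities.

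*JEL classification:* C62, C72.

## 1. Introduction

This note simplifies the main result of Flåm (2002), his Theorem 1, by which an *evolutionary stable* (ES) point is a local attractor for projected gradient dynamics. The simplified argument also yields the discrete-time counterpart, his Theorem 2.

The original proof splits the gradient by Moreau's decomposition, finds that the squared distance to the ES point decreases, and concludes by continuity. Written out, that conclusion requires showing that the trajectory stays where stability holds and then excluding a positive limiting distance. Discrete time is treated separately, through the differentiability of projections (Zarantonello 1971) and the limit-set theory of Benaïm (1996).

Our proof rests on one observation: *an ES point satisfies the inequality for exponential stability, apart from an additive constant that may be as small as we please.* The squared distance is therefore bounded by a weighted average of its initial value and that constant. This single bound gives confinement, stability and convergence. Moreau's decomposition, the analysis of the limiting distance and stochastic approximation theory all drop out. In continuous time the saving is modest, since the original proof is short and we keep its distance function. In discrete time, a few lines of algebra replace the cited theory.

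The statement needs one clarification. Flåm lets trajectories start in a "vicinity" on which the ES inequalities hold. If this means an arbitrary neighborhood, the assertion is false, even for a square. We prove it for *every open ball centered at the ES point and contained in that vicinity*, with no further hypothesis. In the plane, no other starting points can be guaranteed in general.

Section 2 derives the inequality, Section 3 applies it, and Section 4 gives the counterexamples.

## 2. Evolutionary Stability

Throughout, $X$ is a nonempty closed convex, possibly unbounded subset of a Euclidean space, and $\pi:X\times X\to\mathbb R$ is continuous. Write $G(x):=\partial\pi(\cdot,x)(x)$ for the set of generalized gradients in the first variable. All balls and neighborhoods are relative to $X$.

**Definition 1.** (Evolutionary stability, Flåm 2002) *A point $\bar x\in X$ is **ES on** a neighborhood $V$ of $\bar x$ if, for all $x\in V\setminus\{\bar x\}$,*

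$$
\gamma(x):=\pi(\bar x,x)-\pi(x,x)>0
\quad\text{and}\quad
\langle \bar x-x,g\rangle\ge\gamma(x)\ \text{ for all } g\in G(x). \tag{1}
$$

**Proposition 1.** (A linear bound with tolerance) *Let $\bar x$ be ES on $V$. For each compact $K\subseteq V$ and each $\delta>0$ there is $c>0$ such that*

$$
2\langle x-\bar x,g\rangle\le c\left(\delta-\|x-\bar x\|^2\right)
\quad\text{for all } x\in K,\ g\in G(x). \tag{2}
$$

**Proof.** Where $\|x-\bar x\|^2\le\delta$, any $c>0$ will do, because the left side is nonpositive. On the compact set $\{x\in K:\|x-\bar x\|^2\ge\delta\}$, let $c>0$ be a lower bound for the positive continuous function $2\gamma(x)/\|x-\bar x\|^2$. There (1) gives $2\langle x-\bar x,g\rangle\le-c\|x-\bar x\|^2$. □

The device of paying a small constant for a quadratic comparison is borrowed from the usual proof of Korovkin's approximation theorem; see Korovkin (1960).

## 3. Gradient Dynamics

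Let $P_C$ denote the projection onto a nonempty closed convex set $C$. We need only its elementary property

$$
\langle z-P_Cz,\;y-P_Cz\rangle\le0\quad\text{for all } y\in C, \tag{3}
$$

which implies $\|P_Cz-y\|\le\|z-y\|$ upon expanding $\|z-y\|^2$. The *tangent cone* $Tx:=\operatorname{cl}\mathbb R_+(X-x)$ is a closed convex cone, hence closed under addition. The *gradient flow* is

$$
\dot x\in P_{Tx}[G(x)]. \tag{4}
$$

A *solution* is a function $x:[0,\infty)\to X$ that is absolutely continuous on bounded intervals and satisfies (4) almost everywhere (a.e.). Uniqueness of solutions is not assumed.

**Theorem 1.** (Asymptotic stability) *Let $\bar x$ be ES on $V$, and suppose $V$ contains the ball $\{x\in X:\|x-\bar x\|<r\}$, where $0<r\le\infty$. Every solution of (4) starting in this ball satisfies $\|x(t)-\bar x\|\le\|x(0)-\bar x\|$ for all $t\ge 0$, and converges to $\bar x$.*

**Proof.** Put the origin at $\bar x$. Choose $\rho$ with $\|x(0)\|<\rho<r$, and any $\delta\in(0,\rho^2)$. Take $c$ from (2) for $K=\{x\in X:\|x\|\le\rho\}$.

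For a.e. $t$ we have $\dot x=P_{Tx}g$ with some $g\in G(x)$. The cone $Tx$ contains $\dot x$ and $-x$, so (3) applies with $y=\dot x-x$ and gives

$$
\langle x,\dot x\rangle\le\langle x,g\rangle. \tag{5}
$$

By (2) and (5), the function $e^{ct}(\|x(t)\|^2-\delta)$ has nonpositive derivative a.e. until $\|x(t)\|$ first equals $\rho$. Up to and including that time, therefore,

$$
\|x(t)\|^2\le e^{-ct}\|x(0)\|^2+(1-e^{-ct})\,\delta. \tag{6}
$$

The right side is an average of two numbers below $\rho^2$. So that time never comes, and (6) holds for all $t\geq 0$. Since the right side tends to $\delta$, and $\delta$ is arbitrarily small, both assertions follow. □

Two variants follow at once.

*First*, any solution that remains in a closed subset of $V$ converges to $\bar x$, wherever it starts. By (1) and (5) it is bounded, so (6) holds for all $t$, with $K$ the closure of its range.

*Second*, suppose the gradient inequality in (1) holds on all of $X$, as it does for supergradients when $\pi$ is concave in its first variable. Then a *closed* ball in $V$, centered at $\bar x$, serves as well. Indeed, $\gamma$ is positive on the compact bounding sphere, hence near it, so (1) extends to a larger open ball.

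The use of distance as a Lyapunov function is well established. Besides Flåm's proof, which is the closest to ours, see Nagurney and Zhang (1996), Pappalardo and Passacantando (2002), and Crespi and Rocca (2004) on projected dynamics and variational inequalities. For population games, see Hofbauer and Sigmund (1998) and Lahkar and Sandholm (2008). Mertikopoulos and Sandholm (2018) cover Hessian metrics by means of Bregman divergences. Inequality (5) is standard too. Our contribution is the passage through (2), which reduces the remaining work to one integration.

The same inequality governs the discrete process

$$
x^{k+1}=P_X[x^k+s_kg^k],\qquad g^k\in G(x^k), \tag{7}
$$

where $x^0\in X$ and the positive steps satisfy $s_k\to0$ and $\sum_k s_k=\infty$.

**Theorem 2.** (Convergence in discrete time) *Let $\bar x$ be ES on $V$. Suppose $V$ contains $K=\{x\in X:\|x-\bar x\|\le\rho\}$, where $0<\rho<\infty$, and that $\|g\|\le M$ for all $x\in K$, $g\in G(x)$. If a sequence generated by (7) visits $K$ infinitely often, it converges to $\bar x$.*

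**Proof.** Put the origin at $\bar x$, let $0<2\delta\le\rho^2$, and take $c$ from (2). Choose $n$ with $x^n\in K$, so large that $cs_k\le1$ and $s_kM^2\le c\delta$ for all $k\ge n$. If $k\ge n$ and $x^k\in K$, then (3) and (2) give

$$
\|x^{k+1}\|^2\le\|x^k\|^2+2s_k\langle x^k,g^k\rangle+s_k^2M^2
\le(1-cs_k)\|x^k\|^2+cs_k\cdot2\delta .
$$

The right side is an average of two numbers not exceeding $\rho^2$, so $x^{k+1}\in K$. By induction,

$$
\|x^k\|^2-2\delta\le\rho^2\prod_{j=n}^{k-1}(1-cs_j)\longrightarrow0 .
$$

Since $\delta$ is arbitrarily small, $x^k\to0$. □

Flåm assumes a unique, continuous gradient, which is automatically bounded on $K$. Theorem 2 thus contains his discrete result when the vicinity is a closed ball centered at $\bar x$, or all of $X$. In the latter case, take $K$ large enough to hold the bounded sequence. His argument also treats the *projected* field as continuous, which may fail at the boundary: for $X=[0,\infty)$ and $\pi(y,x)=-y$, that field is $-1$ at $x>0$ and $0$ at $x=0$. This difficulty does not arise above.

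Expanding the squared distance after one step, and solving the resulting linear recursion, are classical tools for subgradient methods; see Polyak (1987). For stochastic mirror descent under conditions akin to (1), see Mertikopoulos and Zhou (2019) and Zhou et al. (2020).

## 4. Examples

Both examples have $X=\mathbb R^2$ and $\bar x=0$. Both also satisfy Flåm's standing assumption that each initial point has exactly one solution.

**Example 1.** (*Arbitrary neighborhoods fail*) Identify the plane with $\mathbb C$. Let $V$ be any neighborhood of $0$, let $p\notin V$, and let $|z_0|>|p|$. For instance, take $V=[-1,1]^2$, $p=6/5$ and $z_0=1+i\in V$. Choose $\lambda$ with $e^\lambda=p/z_0$, so that $\operatorname{Re}\lambda<0$, and set

$$
m(z):=\lambda|z-p|^2z,\qquad \pi(y,z):=\langle y,m(z)\rangle .
$$

Then $G(z)=\{m(z)\}$ and

$$
\langle -z,m(z)\rangle=\gamma(z)=-(\operatorname{Re}\lambda)\,|z-p|^2|z|^2 .
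$$

Hence $0$ is ES on $V$. The field $m$ is smooth and never increases $|z|$, so solutions exist for all $t\ge0$ and are unique. The solution from $z_0$ is $z(t)=z_0e^{\lambda u(t)}$, where

$$
\dot u=|z_0e^{\lambda u}-p|^2,\qquad u(0)=0 .
$$

Since $u=1$ is a rest point, $u(t)<1$ for all $t$. Thus $|z(t)|>|p|$ forever. So the shape of $V$ cannot guarantee convergence from any point farther away than some point outside $V$.

The discrete result also fails for arbitrary neighborhoods. Take $p=1$, $z_0=2$, $\lambda=-\log2$, $V=\mathbb C\setminus\{1\}$ and $s_k\le1/2$. Then (7) reads

$$
x^{k+1}-1=(x^k-1)\left[1-s_k(\log2)(x^k-1)x^k\right].
$$

Starting from $x^0=2$, all iterates remain in $(1,2]\subset V$ and so do not approach $0$.

**Example 2.** (*Closed balls can fail for the flow*) Let $J$ be rotation by a right angle, and let $w(x):=\bigl|1-\|x\|\bigr|$. Define $b(x)$ to be $Jx/w(x)$ inside the unit circle, $0$ on it, and $2x$ outside. Set

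$$
\pi(y,x):=-\langle y,x\rangle+w(x)\sin\frac{\langle y-x,b(x)\rangle}{w(x)},
$$

with the last term equal to $0$ on the circle. That term is bounded in absolute value by $w(x)$, so $\pi$ is continuous. Moreover, $\pi$ is smooth in $y$, with $G(x)=\{-x+b(x)\}$. On the closed unit disc, $\langle x,b(x)\rangle=0$, and (1) holds with $\gamma(x)=\|x\|^2$.

Solutions starting off the circle are unique: inside, the field is smooth and $\|x(t)\|=e^{-t}\|x(0)\|$, while outside, $\dot x=x$. Now start on the circle. No solution can enter the open disc. If one did, with $t_0$ its last preceding time on the circle, its speed just after $t_0$ would be at least $1/(e^{t-t_0}-1)$, which is not integrable. Nor can a solution stay on the circle during a time interval, since $\langle x,\dot x\rangle=-1$ a.e. there. It therefore moves outside immediately, and the unique solution is $x(t)=e^tx(0)$, which diverges.

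Thus, without an additional assumption such as concavity, the ball in Theorem 1 must be open.

## References

[1] Benaïm, M. (1996). A dynamical system approach to stochastic approximations, *SIAM J. Control and Optimization* 34, 437-472.

[2] Crespi, G. P. and M. Rocca (2004). Minty variational inequalities and monotone trajectories of differential inclusions, *J. Inequalities in Pure and Applied Mathematics* 5, 2, Article 48.

[3] Flåm, S. D. (2002). Equilibrium, evolutionary stability and gradient dynamics, Discussion Paper 2002:6, Department of Finance and Management Science, Norwegian School of Economics and Business Administration.

[4] Hofbauer, J. and K. Sigmund (1998). *Evolutionary Games and Population Dynamics*, Cambridge University Press.

[5] Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*, Hindustan Publishing, Delhi.

[6] Lahkar, R. and W. H. Sandholm (2008). The projection dynamic and the geometry of population games, *Games and Economic Behavior* 64, 565-590.

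[7] Mertikopoulos, P. and W. H. Sandholm (2018). Riemannian game dynamics, *J. Economic Theory* 177; arXiv:1603.09173.

[8] Mertikopoulos, P. and Z. Zhou (2019). Learning in games with continuous action sets and unknown payoff functions, *Mathematical Programming* 173; arXiv:1608.07310.

[9] Nagurney, A. and D. Zhang (1996). *Projected Dynamical Systems and Variational Inequalities with Applications*, Kluwer, Boston.

[10] Pappalardo, M. and M. Passacantando (2002). Stability for equilibrium problems: from variational inequalities to dynamical systems, *J. Optimization Theory and Applications* 113, 567-582.

[11] Polyak, B. T. (1987). *Introduction to Optimization*, Optimization Software, New York.

[12] Zarantonello, E. H. (1971). Projections on convex sets in Hilbert space and spectral theory, in E. H. Zarantonello (ed.), *Contributions to Nonlinear Functional Analysis*, Academic Press, New York.

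[13] Zhou, Z., P. Mertikopoulos, N. Bambos, S. Boyd and P. W. Glynn (2020). On the convergence of mirror descent beyond stochastic convex programming, *SIAM J. Optimization* 30; arXiv:1706.05681.
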